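# Correctness of Exact Bayesian Inference via Generating Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zaiser, Murawski and Ong that the generating function semantics of their language SGCL agrees with its measure semantics. The proof covers the whole language, including continuous priors, and shows that the resulting functions are defined beyond the point $1$. The original argument develops differentiation under the integral sign to all orders and computes a radius of convergence for each family of distributions. We need neither step. A test needs a power series only in the variable being tested, and all updates except one are instances of a single substitution, whose domain is controlled by continuity at $1$. The remaining update needs only a difference quotient that lies between $0$ and $1$.

## 1 Introduction

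Computing a Bayesian posterior usually requires infinite sums or integrals. For many models of count data, these can be replaced by finitely many operations on the *generating function* (GF) $\mathbb E[x^X]$. Zaiser, Murawski and Ong [1] turned this idea into a probabilistic programming language, SGCL, and an inference tool, Genfer. Their main theorem [1, Theorem 3.1] states that translating a program to a GF yields the GF of its posterior.

Continuous priors are the source of difficulty, because a GF involving a continuous variable need not be a power series. The proof in [1] therefore gives up power series and justifies exchanging integrals with arbitrary partial derivatives. However, SGCL takes higher derivatives only in a variable that is being tested, and such a variable is discrete. If the other arguments are held fixed, the GF is an ordinary power series in that one variable.

**Contributions.** We give a self-contained proof of the theorem in its longer form [1, Appendix B.2].

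- (a) Conditionals are handled by reading off the coefficients of a one-variable power series. Together with a bounded difference quotient for Bernoulli sampling, this removes all three auxiliary lemmas of the original proof.
- (b) One calculation and one continuity argument cover assignments and all other sampling statements.
- (c) The same induction covers inputs with and without exponential moments.

**Related Work.** GFs of random sums are classical [3, Chapter XII], and the product form we use for updates is familiar from branching processes with immigration [4]. Winner and Sheldon [5] and Winner et al. [6] applied GFs to latent count models. Klinkenberg et al. [7] and Chen et al. [8] interpreted programs over $\mathbb N$ using formal power series. The closest ideas to ours are in [8], which treats guards by Taylor coefficients and subsumes assignment and sampling under one statement for i.i.d. sums. Our contribution is to show that these arguments carry over to real-valued variables with very little analysis.

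Later work treats loops [9, 10, 11] and weighted automata [12], again for variables in $\mathbb N$. Li and Zhang [13] prove a GF compiler correct for a functional language. The proof in [1] is the only one we know for all of SGCL, although we have not examined the full text of [13] or of Zaiser's thesis [14].

**Limitations.** The language, the translation and the theorem are due to [1]. We do not address its implementation or running time. Its translation rules need interpretation in a few boundary cases, which we make explicit in Section 3.1.

## 2 Bayesian Probabilistic Programming

A program acts on a state $\mathbf X=(X_1,\dots,X_n)\in\mathbb R_{\ge0}^n$. We write $\mathbf X[k\mapsto Y]$ for the result of replacing the $k$-th entry by $Y$. A variable is *discrete* under a measure if it lies in $\mathbb N=\{0,1,\dots\}$ almost everywhere.

**Example 2.1.** The following program infers a continuous rate from one observed count:
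$$X_1\sim\mathsf{Exponential}(1);\quad X_2\sim\mathsf{Poisson}(X_1);\quad \mathsf{observe}\ X_2\in\{2\}.$$

**Syntax.** The core grammar of SGCL is
$$
\begin{aligned}
P::={}&\mathsf{skip}\mid\mathsf{fail}\mid P_1;P_2\mid \mathsf{if}\ X_k\in A\ \{P_1\}\ \mathsf{else}\ \{P_2\}\\
&\mid X_k:=\mathbf a^\top\mathbf X+c\mid X_k\sim D\mid X_k\sim D(X_j),
\end{aligned}
$$
with $A\subset\mathbb N$ finite and $a_i,c\ge0$. We call the statements on the second line *updates*.

A constant distribution $D$ is Bernoulli, categorical, binomial, uniform (discrete or continuous), negative binomial, geometric, Poisson, exponential or gamma. A compound distribution $D(X_j)$ is $\mathsf{Binomial}(X_j,p)$, $\mathsf{NegBinomial}(X_j,p)$, $\mathsf{Poisson}(\lambda X_j)$ or $\mathsf{Bernoulli}(X_j)$.

The other constructs of [1] are abbreviations. In particular, $\mathsf{observe}\ X_k\in A$ is the conditional with branches $\mathsf{skip}$ and $\mathsf{fail}$.

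**Standard semantics.** Following Kozen [2], a program transforms a subprobability measure $\mu$ on states into another one, $[\![P]\!]_{\mathsf{std}}(\mu)$. Here $\mathsf{skip}$ returns $\mu$, $\mathsf{fail}$ returns $0$, and chaining is composition. A conditional returns
$$[\![P_1]\!]_{\mathsf{std}}(\mu_A)+[\![P_2]\!]_{\mathsf{std}}(\mu-\mu_A),$$
where $\mu_A$ is the restriction of $\mu$ to $\{X_k\in A\}$. An update draws the new value of $X_k$ from the distribution $K_{\mathbf X}$ given by its right-hand side, which is a point mass for an assignment. Its output is the measure
$$S\mapsto\iint \mathbf 1_S(\mathbf X[k\mapsto Y])\,dK_{\mathbf X}(Y)\,d\mu(\mathbf X).$$
The *posterior* is the output on $\mathsf{Dirac}(\mathbf 0)$ divided by its total mass, provided this mass is nonzero.

**Restrictions.** As in [1], each statement must make sense for the measure that reaches it. Tested variables and binomial counts are discrete, and a Bernoulli parameter lies in $[0,1]$. Constant parameters must define probability distributions on $\mathbb R_{\ge 0}$.

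## 3 Generating Functions

**Definition.** Put $\mathbf x^{\mathbf X}=\prod_i x_i^{X_i}$, with $0^0=1$, and
$$\mathsf{gf}(\mu)(\mathbf x)=\int\mathbf x^{\mathbf X}\,d\mu(\mathbf X).$$
This is defined wherever the integral converges absolutely, with $x_i<0$ allowed only for discrete $X_i$. The domains that appear in the theorem are the boxes
$$T(R,\mu)=\prod_{i=1}^n(Q_i,R),\qquad Q_i=\begin{cases}-R&\text{if }X_i\text{ is discrete under }\mu,\\0&\text{otherwise.}\end{cases}$$

**Common distributions.** We use the following standard formulas.

| $D$ | $\mathsf{gf}(D)(z)$ | valid for |
|---|---|---|
| $\mathsf{Binomial}(m,p)$ | $(1-p+pz)^m$ | all $z$ |
| $\mathsf{Poisson}(\lambda)$ | $e^{\lambda(z-1)}$ | all $z$ |
| $\mathsf{NegBinomial}(m,p)$ | $\big(p/(1-(1-p)z)\big)^m$ | $(1-p)\lvert z\rvert<1$ |
| $\mathsf{Gamma}(\alpha,\beta)$ | $\big(\beta/(\beta-\log z)\big)^\alpha$ | $0<z<e^\beta$ |

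The geometric and exponential distributions are the last two rows with $m=1$ and $\alpha=1$. The remaining constant distributions have bounded support. Hence every constant distribution has a GF that is finite at some point greater than $1$.

**Expansion in discrete variables.** Suppose the variables with indices in $J$ are discrete. Splitting the integral according to their values gives
$$\mathsf{gf}(\mu)(\mathbf x)=\sum_{\mathbf m\in\mathbb N^J}c_{\mathbf m}\,\mathbf x_J^{\mathbf m},\qquad c_{\mathbf m}=\int_{\{\mathbf X_J=\mathbf m\}}\prod_{i\notin J}x_i^{X_i}\,d\mu.\tag{1}$$
The coefficients do not depend on $\mathbf x_J$. So this is a power series in $\mathbf x_J$, whatever the distribution of the other variables.

### 3.1 Translating programs to generating functions

The GF semantics of [1] is given by the following rules, where $\mathbf y:=\mathbf x[k\mapsto1]$.

| $P$ | $[\![P]\!]_{\mathsf{gf}}(G)(\mathbf x)$ |
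|---|---|
| $\mathsf{skip}$ | $G(\mathbf x)$ |
| $\mathsf{fail}$ | $0$ |
| $P_1;P_2$ | $[\![P_2]\!]_{\mathsf{gf}}([\![P_1]\!]_{\mathsf{gf}}(G))(\mathbf x)$ |
| $\mathsf{if}\ X_k\in A\ \{P_1\}\ \mathsf{else}\ \{P_2\}$ | $[\![P_1]\!]_{\mathsf{gf}}(G_A)(\mathbf x)+[\![P_2]\!]_{\mathsf{gf}}(G-G_A)(\mathbf x)$ |
| $X_k:=\mathbf a^\top\mathbf X+c$ | $x_k^c\,G(y_1x_k^{a_1},\dots,y_nx_k^{a_n})$ |
| $X_k\sim D$ | $\mathsf{gf}(D)(x_k)\,G(\mathbf y)$ |
| $X_k\sim D(X_j)$, not Bernoulli | $G(\mathbf y[j\mapsto y_j\,\mathsf{gf}(D(1))(x_k)])$ |
| $X_k\sim\mathsf{Bernoulli}(X_j)$ | $G(\mathbf y)+(x_k-1)\,y_j\partial_jG(\mathbf y)$ |

Here
$$G_A(\mathbf x)=\sum_{m\in A}\frac{\partial_k^mG(\mathbf x[k\mapsto0])}{m!}\,x_k^m,$$
so an observation returns $G_A$. Finally, $\mathsf{normalize}(G)=G/G(1,\dots,1)$.

**Reading the rules.** Three points are left implicit in [1].

1. *The case $j=k$.* The last two rules are printed there with $x_j$ in place of $y_j$, which is the same for $j\ne k$. For $j=k$, the factor must be $y_j=1$. For example, $X_1\sim\mathsf{Bernoulli}(X_1)$ has to leave $G=x_1$ unchanged.

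2. *Partial functions.* A rule is defined at $\mathbf x$ when its right-hand side is. Derivatives are taken along intervals in the domain and are one-sided at endpoints. The term $y_j\partial_jG(\mathbf y)$ means the derivative of $u\mapsto G(\mathbf y[j\mapsto uy_j])$ at $u=1$, which also makes sense when $y_j=0$.

3. *Negative arguments.* We apply the rules at nonnegative arguments. At negative values of discrete coordinates, the result is evaluated by its Taylor series at $0$ in those coordinates, where that series converges absolutely. Some such convention is necessary for the theorem to hold: $X_1:=2;\ X_1:=\frac12X_1$ has a discrete output, but its translation $(x_1^{1/2})^2$ must be read as $x_1$. Appendix A shows that when discreteness is evident from the syntax, negative arguments can also be substituted directly.

**Theorem 3.1** (Zaiser, Murawski and Ong)**.** *Let $P$ be an SGCL program and $\mu$ a subprobability measure on $\mathbb R^n_{\ge0}$. Put $\nu=[\![P]\!]_{\mathsf{std}}(\mu)$ and $F=[\![P]\!]_{\mathsf{gf}}(\mathsf{gf}(\mu))$.*

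- *(a) $F=\mathsf{gf}(\nu)$ throughout the domain of $F$, and this domain contains $[0,1]^n$.*
- *(b) If $\mathsf{gf}(\mu)$ is defined on $T(R,\mu)$ for some $R>1$, then $F$ is defined on $T(R',\nu)$ for some $R'>1$.*
- *(c) For $\mu=\mathsf{Dirac}(\mathbf 0)$, the function $F=[\![P]\!]_{\mathsf{gf}}(1)$ is defined on $T(R',\nu)$ for some $R'>1$. If $\nu\neq0$, then $\mathsf{normalize}(F)$ is also defined there and is the GF of the posterior.*

**Example 3.2.** The first two statements of Example 2.1 translate to
$$\frac1{2-\log x_1-x_2}=\sum_{m\ge0}\frac{x_2^m}{(2-\log x_1)^{m+1}}.$$
This has no power series at $x_1=0$, but the observation only needs the displayed series in $x_2$. It keeps the term with $m=2$. The evidence is $1/8$, and the posterior of $X_1$ is $\mathsf{Gamma}(3,2)$.

### 3.2 Correctness proof

Say that a partial function $G$ on $\mathbb R_{\ge0}^n$ *represents $\mu$ with radius $r\ge1$* if its domain contains $[0,r]^n$ and $G=\mathsf{gf}(\mu)$ throughout its domain. We prove the following claim by induction on $P$.

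> **Claim.** If $G$ represents $\mu$ with radius $r$, then $[\![P]\!]_{\mathsf{gf}}(G)$ represents $\nu=[\![P]\!]_{\mathsf{std}}(\mu)$ with some radius $s\ge1$. If $r>1$, we can take $s>1$.

**Skip, fail and chaining.** The first two are immediate with $s=r$. For $P_1;P_2$, apply the induction hypothesis to $P_1$ and then to $P_2$.

**Conditionals.** Fix all arguments except $x_k$. By (1) with $J=\{k\}$, we have $G(\mathbf x)=\sum_m c_mx_k^m$. A power series is its own Taylor series, so $\partial_k^mG(\mathbf x[k\mapsto0])=m!\,c_m$ wherever the left side is defined. It is defined for $\mathbf x\in[0,r]^n$, because the series then converges to $G$ for all $x_k\in[0,r]$. Hence
$$G_A(\mathbf x)=\sum_{m\in A}c_mx_k^m=\mathsf{gf}(\mu_A)(\mathbf x).$$
Thus $G_A$ and $G-G_A$ represent $\mu_A$ and $\mu-\mu_A$ with radius $r$. Apply the induction hypothesis to both branches, add the results, and take the smaller of the two radii.

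**Updates.** Since $\mathbf x^{\mathbf X[k\mapsto Y]}=\mathbf y^{\mathbf X}x_k^Y\ge0$, integrating over the new value $Y$ gives
$$\mathsf{gf}(\nu)(\mathbf x)=\int\mathbf y^{\mathbf X}\,\mathsf{gf}(K_{\mathbf X})(x_k)\,d\mu(\mathbf X).\tag{2}$$
For every update except $\mathsf{Bernoulli}(X_j)$, we have $\mathsf{gf}(K_{\mathbf X})(z)=h(z)\prod_ig_i(z)^{X_i}$ with the following factors.

| right-hand side | $h(z)$ | $g_i(z)$ |
|---|---|---|
| $\mathbf a^\top\mathbf X+c$ | $z^c$ | $z^{a_i}$ |
| $D$ | $\mathsf{gf}(D)(z)$ | $1$ |
| $D(X_j)$ | $1$ | $\mathsf{gf}(D(1))(z)$ if $i=j$, otherwise $1$ |

Substituting into (2) yields
$$\mathsf{gf}(\nu)(\mathbf x)=h(x_k)\,G\big(y_1g_1(x_k),\dots,y_ng_n(x_k)\big)\tag{3}$$
wherever the right side is defined. In each of the three cases, the right side is the translation rule.

The functions $h$ and $g_i$ are nonnegative and nondecreasing. So for $s\ge1$, the right side of (3) is defined on $[0,s]^n$ as soon as
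$$h(s)<\infty\qquad\text{and}\qquad s\,g_i(s)\le r\ \text{ for all }i.\tag{4}$$
Now $h$ is finite at some point greater than $1$, and each $g_i$ is continuous near $1$ with $g_i(1)=1$. Therefore $s=1$ satisfies (4), and if $r>1$, so does every $s>1$ close enough to $1$.

**The Bernoulli update.** Here $\mathsf{gf}(K_{\mathbf X})(z)=1+(z-1)X_j$ with $0\le X_j\le1$. Wherever $G(\mathbf y)$ is defined, (2) becomes
$$\mathsf{gf}(\nu)(\mathbf x)=G(\mathbf y)+(x_k-1)\int X_j\,\mathbf y^{\mathbf X}\,d\mu.$$
To identify the integral, consider the difference quotient
$$\frac{G(\mathbf y[j\mapsto uy_j])-G(\mathbf y)}{u-1}=\int\frac{u^{X_j}-1}{u-1}\,\mathbf y^{\mathbf X}\,d\mu.$$
Because $u^{X_j}$ lies between $1$ and $u$, the fraction under the integral lies in $[0,1]$. It tends to $X_j$ as $u\to1$. Dominated convergence gives $y_j\partial_jG(\mathbf y)=\int X_j\mathbf y^{\mathbf X}d\mu$, as the rule requires. For $\mathbf x\in[0,r]^n$, the quotient is defined for all $u\in[0,1)$, so we can take $s=r$. This proves the claim.

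**Deducing the theorem.** For every $\mu$ we have $\mathsf{gf}(\mu)\le1$ on $[0,1]^n$, so the claim applies with $r=1$. This proves (a) at nonnegative arguments. The Taylor series used to evaluate $F$ at negative arguments is therefore the series (1) for $\nu$. Where it converges absolutely, its sum is $\mathsf{gf}(\nu)$, so (a) holds there too.

For (b), choose $1<r<R$. Then $\mathsf{gf}(\mu)$ is finite at $(r,\dots,r)$, and hence on $[0,r]^n$ by monotonicity. By the claim, $F$ is defined on $[0,s]^n$ for some $s>1$. On $T(s,\nu)$, the absolute values of the terms of (1) for $\nu$ sum to at most $\mathsf{gf}(\nu)(s,\dots,s)<\infty$. So $R'=s$ works.

For (c), apply (a) and (b) to $\mathsf{gf}(\mathsf{Dirac}(\mathbf 0))=1$. The value $F(1,\dots,1)$ is the total mass of $\nu$, so dividing by it gives the GF of the posterior. ∎

## 4 Comparison with the Original Proof

Both proofs use induction on the program. They differ in the work needed for the cases.

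| Task | Proof in [1, Appendix B.2] | Section 3.2 |
|---|---|---|
| Conditionals | A lemma writes the indicator of $X_k=m$ as an $m$-th derivative and moves it outside the integral. | The coefficients of (1). |
| Derivatives of integrals | Two further lemmas give an induction on the order, with polynomial weights and separate majorants for discrete and other variables. | One quotient in $[0,1]$, used only for the Bernoulli update. |
| Other updates | Three separate calculations. | Identity (3). |
| Domain | An explicit radius for assignments and for each family of distributions. | Continuity in (4). |

Beyond the basic properties of integrals, we use only dominated convergence and termwise differentiation of power series. Our proof also treats heavy-tailed inputs directly, as the case $r=1$. The lemmas in [1] are stated on the open boxes $T(R,\mu)$, which contain the marginalization value $1$ only when $R>1$.

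## 5 Conclusion

The correctness of SGCL's GF semantics follows from a power series in the tested variable, one substitution formula, and one bounded difference quotient. Continuous variables need no separate case, because during a test they affect only the coefficients of the series.

**Future work.** The proof needs little analysis, which should make it a convenient starting point for formalizing the GF semantics in a proof assistant.

## A Details on Negative Arguments

This appendix is not used in the proof of Theorem 3.1. It shows that direct substitution of negative arguments agrees with the Taylor series convention when discreteness can be read off the program.

Initially, *mark* the variables that are discrete under $\mu$. An update marks $X_k$ in either of two cases:

- It assigns an $\mathbb N$-linear combination of $1$ and marked variables.
- It samples from a distribution on $\mathbb N$. For $\mathsf{Binomial}(X_j,p)$, we also require that $X_j$ is marked.

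Every other update unmarks $X_k$. After a conditional, a variable is marked if it is marked at the end of both branches. Marked variables are always discrete. At each program point, let $B(r)$ be the set of points of $[-r,r]^n$ whose unmarked coordinates are nonnegative.

**Proposition A.1.** *Suppose $G$ is defined and equal to $\mathsf{gf}(\mu)$ on $B(r)$, where $r\ge1$, and let $s$ be the radius constructed in Section 3.2. Then the rules, applied directly, define $[\![P]\!]_{\mathsf{gf}}(G)$ on $B(s)$, and it equals $\mathsf{gf}(\nu)$ there.*

*Proof.* We follow the same induction. The claim gives finiteness at $(|x_1|,\dots,|x_n|)$, so the integrals converge absolutely and (1) and (2) remain valid.

The arguments for skip, fail, chaining and conditionals do not use signs. For a conditional, the output box lies in the output boxes of both branches. For the Bernoulli update, the dominating function becomes $|\mathbf y^{\mathbf X}|$.

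For the other updates, $|y_ig_i(x_k)|\le s\,g_i(s)\le r$. Suppose $X_i$ is unmarked before the update. Then $y_i\ge0$, and we also have $g_i(x_k)\ge0$. The latter is clear when $x_k\ge0$. When $x_k<0$, the update marks $X_k$, so $g_i$ is $1$, a Poisson GF or a geometric GF, all of which are positive. Thus the argument of $G$ in (3) lies in $B(r)$. Negative numbers are raised only to natural powers, so the calculation of (3) is unchanged. ∎
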